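# A Fixed Deadline Versus the Optimal Seller in a Combinatorial Online Auction

Claude

*Autonomous unpublished manuscript*

A seller receives bids on bundles of items, has a reserve price for each item, and pays for the time the auction stays open. The bids are driftless Brownian motions with arbitrary correlations. How many more bids does a seller who fixes the closing time in advance need in order to match one who watches the bids and closes optimally?

When the cost is proportional to time, we prove that 9.88 times as many bids per unit time suffice, whatever the number of items, the bundles, the reserves and the opening bids. For a single bid stream the best factor is $2.469\ldots$. For arbitrary nondecreasing costs no constant factor suffices, even for one item. A random factor $\xi>0$ of finite mean then suffices, up to a constant multiple, exactly when $\int_1^\infty u^{-3/2}\log\bigl(1+\log(1/P(\xi>u))\bigr)\,du<\infty$. The positive results hold for every convex reward.

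Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: Stochastic Processes; K.4.4 [**Computers and Society**]: Electronic Commerce

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Combinatorial auctions, convex order, decoupling, optimal stopping

## 1. INTRODUCTION

An auction can end at an announced time or at a moment of the seller's choosing. The second format lets the seller react to the bids. Guo [2002] found the best way to do so when one item is for sale, the bid follows a Brownian motion, and the seller has a reserve price and a transaction cost. The answer is a pair of explicit thresholds, and Guo expressed the hope that the analysis would be of use in combinatorial auctions.

Consider a network manager who sells capacity on many links. Each bid is for a route, and overlapping routes cannot both be sold. The two thresholds now become a free boundary in a space with one dimension for each route. Ke et al. [2020] study such a boundary in a search problem equivalent to one item with several independent bid streams. They characterize it and estimate its position, but obtain no closed form.

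The manager might prefer to advertise, attract more bids, and close at a fixed time. Bulow and Klemperer [1996] showed that in a static auction an extra bidder is worth more than an optimal mechanism. We ask the corresponding question about the closing strategy: how much extra bidding is it worth, and does the amount grow with the size of the auction?

For driftless Brownian bids and a linear cost, it does not grow. Ten times the bids are always enough (Theorem 2). For general costs we determine exactly which random increases in bidding are enough, up to a constant multiple (Theorem 5).

Mathematically, we replace a stopping time by a time independent of the process. The closest earlier result we know is due to Klass [1988]. For sums $S_n$ of independent vectors in a Banach space, he proved
$$E\max_{n\le\tau}\Phi(\|S_n\|)\le 20\cdot18^{\alpha}\,E\max_{n\le\tau}\Phi(\|S'_n\|).$$
Here $S'$ is an independent copy of $S$, and $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(cx)\le c^\alpha\Phi(x)$ for $c\ge2$. Related inequalities appear in Hitczenko and Montgomery-Smith [1996] and de la Peña and Giné [1999].

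Klass's theorem allows any step distribution, but it does not cover our problem. The reward $(x-l)^+$ created by a reserve violates the growth condition, and a multiplicative loss does not allow net gains to be compared. Our inequalities concern Brownian motion only. In return they hold for all convex functions, with no growth condition, no constant in front of the expectation, and no dependence on dimension.

Section 2 states the model and two problems, which are solved in Section 3. Section 4 gives the resulting algorithm, and Section 5 lists what remains open. The appendices contain the background results and the main proofs.

## 2. MATHEMATICAL FORMULATION

### 2.1 Random Walk Model for Bundles

There are $k$ items with reserves $l_1,\dots,l_k$, and $n$ bid streams. Stream $i$ bids for a bundle $J_i\subseteq\{1,\dots,k\}$. The vector of current bids is
$$M_t=m+\sigma B_t,$$
where $m$ is the vector of opening bids, $\sigma$ is any $n\times d$ matrix, and $B$ is a standard Brownian motion in $\mathbb R^d$.

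On closing with bids $y$, the seller accepts a set $A$ of bids with disjoint bundles and keeps the other items. The reward is
$$R(y)=\max_A\Bigl\{\sum_{i\in A}y_i+\sum_{j\notin\bigcup_{i\in A}J_i}l_j\Bigr\}.$$
For $k=n=1$ this is Guo's reward $\max(y,l)$. Put $f(x)=R(m+\sigma x)$. Only the convexity of $f$ will matter, so from now on $f:\mathbb R^d\to\mathbb R$ is any convex function.

Throughout, $G$ is a standard normal vector in $\mathbb R^d$ and $N$ is a standard normal variable. We write
$$Q(z)=P(N>z),\qquad L(z)=E(N-z)^+,\qquad \kappa=\max_{z>0}zL(z)=0.10122\ldots.$$
The maximum is attained at $z_*=0.612\ldots$.

*Remark 1.* The Brownian model is the limit of a walk that takes one step per bid. Receiving $C$ times as many bids per unit time therefore replaces $M_t$ by $M_{Ct}$.

### 2.2 Problem Formulation

*Problem A.* Let the cost be $r>0$ per unit time. The optimal seller and the deadline seller obtain, respectively,
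$$V(x)=\sup_\tau E[f(x+B_\tau)-r\tau],\qquad D_C(x)=\sup_{T\ge0}\{Ef(x+B_{CT})-rT\},$$
where $\tau$ ranges over stopping times with finite mean. For which $C$ is $V\le D_C$ in every auction?

*Problem B.* Let the cost be any nondecreasing function $c:[0,\infty)\to[0,\infty)$. Let the deadline seller's bidding rate be a random variable $\xi>0$, independent of $B$ and unobserved. Put
$$V_c=\sup_{\tau\text{ bounded}}E[f(B_\tau)-c(\tau)],\qquad D_{c,\xi}=\sup_{T\ge0}\{Ef(B_{\xi T})-c(T)\}.$$
For which laws of $\xi$ is there a constant $C$ with $V_c\le D_{c,C\xi}$ for all auctions and all costs?

## 3. SOLUTIONS

### 3.1 Problem A

Let $\Omega=\{V>f\}$ be the continuation region and $\Gamma=\{V=f\}$ the stopping region. Imagine first that the deadline seller is paid $V$ rather than $f$ at closing. This payment grows at rate $r$ while the bids are in $\Omega$. So it pays to postpone the deadline until the bids are fairly unlikely to be in $\Omega$.

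At that time the bids are usually in $\Gamma$, where $V=f$. Otherwise Gaussian isoperimetry places them close to $\Gamma$, in any dimension. The following estimate shows that little is then lost by being paid $f$. Quadratic growth of this kind is familiar in obstacle problems [Caffarelli 1998], and convexity makes the constant independent of $d$.

**PROPOSITION 1.** *Let $f$ be convex and Lipschitz. Then $V$ is convex and Lipschitz, with a Lipschitz gradient. For $y\in\Gamma$ and all $x$,*
$$f(x)\ge V(y)+\nabla V(y)\cdot(x-y)\ge V(x)-r|x-y|^2.\tag{1}$$
*In particular, $V(x)-f(x)\le r\operatorname{dist}(x,\Gamma)^2$.*

PROOF. The function $V$ is finite because $E|B_\tau|\le\sqrt{d\,E\tau}$. It is a supremum of convex functions with a common Lipschitz constant, so it is convex and Lipschitz. Its distributional Hessian is positive semidefinite and, by Theorem 6, has trace at most $2r$. Hence $0\le\nabla^2V\le2rI$, which gives the regularity and the second inequality.

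Since $V\ge f$ with equality at $y$, any subgradient of $f$ at $y$ is a subgradient of $V$ there. It therefore equals $\nabla V(y)$, which gives the first inequality. □

**THEOREM 2.** *Let $f$ be convex and $r>0$.*

(1) *In every dimension, $V\le D_C$ for $C=1/\kappa<9.88$.*

(2) *If $d=1$, then $V\le D_C$ for $C=1/(4\kappa)=2.469\ldots$. For each smaller $C$, this fails for a single item with a suitable opening bid.*

The proof is in Appendix B. Taking $r=1/\kappa$ gives an inequality of Wald's type.

**COROLLARY 3.** *If $f:\mathbb R^d\to\mathbb R$ is convex and $Ef(B_t)\le a+t$ for all $t\ge0$, then $Ef(B_\tau)\le a+9.88\,E\tau$ for every stopping time with finite mean.*

*Remark 2.* The maximization of $zL(z)$ is familiar from choosing a fixed sample size to compare one normal alternative with a known one; see Frazier and Powell [2010]. Part (2) is elementary. The point of the theorem is that passing to an arbitrary combinatorial auction costs at most a further factor of four.

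The assumptions on the bids cannot simply be dropped, as Appendix D shows.

**PROPOSITION 4.** *For every integer $C\ge1$, the conclusion $V\le D_C$ fails for*

(1) *some one-item auction with independent Brownian bid streams having negative drifts;*

(2) *some convex reward of a discrete-time random walk with bounded, symmetric, identically distributed steps.*

### 3.2 Problem B

With a general cost, the natural choice for the deadline seller is to draw a closing time with the same law as the rival's $\tau$. The two then pay the same expected cost.

The rival can still run many short stages, continuing after each only if the bid has risen. This reaches a distant reserve more often than a walk of the same duration sped up by a constant factor. A random factor can compensate, provided that it is occasionally large enough.

**THEOREM 5.** *Let $\xi>0$ have finite mean. The following are equivalent.*

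(1) *With the convention $\log(1/0)=\infty$,*
$$\int_1^\infty\log\Bigl(1+\log\frac1{P(\xi>u)}\Bigr)\frac{du}{u^{3/2}}<\infty.$$

(2) *There is $C$ such that, for all $d$, all convex $f$ and all stopping times with finite mean,*
$$Ef(B_\tau)\le Ef\bigl(\sqrt{C\xi\tau}\,G\bigr),$$
*where $\xi$, $\tau$ and $G$ are independent on the right.*

(3) *There is $C$ such that $V_c\le D_{c,C\xi}$ for all $d$, all convex $f$ and all nondecreasing costs $c$.*

(4) *There is $C$ such that $V_c\le D_{c,C\xi}$ for the single item $f(x)=\max(x,1)$ and all nondecreasing costs $c$.*

The proof is in Appendix C. No bounded $\xi$ passes the test, and an exponential $\xi$ does. If $P(\xi>u)=\exp(-\exp(u^\alpha))$ for large $u$, the test is passed exactly when $\alpha<1/2$.

## 4. A DEADLINE ALGORITHM FOR ONLINE SELLERS

Theorem 2 replaces a free boundary problem by a search over one number. Assume the linear cost and ten times the bidding rate. Let $w=E\max_A\sum_{i\in A}(\sigma G)_i$, and suppose $w>0$; otherwise the seller should close at once.

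```
ALGORITHM SELLER A(m, σ, l, r, ε)
  for T = 0 and each T = 1.01^j (j an integer) in [ε²/(10w²), 10w²/r²]
    let U(T) = E R(m + sqrt(10T) σG) − rT
  announce the T with the largest U(T)
  at time T accept the best set of disjoint bids
```

This earns at least $V(0)-\varepsilon$. Indeed, Appendix B gives $s\ge0$ with $Ef(sG)-r\kappa s^2\ge V(0)$. Since $Ef(B_t)$ is nondecreasing, every $T\in[s^2/10,\kappa s^2]$ has $U(T)\ge V(0)$. For $s>0$ this interval contains a power of $1.01$, because $10\kappa>1.01$. Finally,
$$U(T)\le U(0)+w\sqrt{10T}-rT,$$
so the omitted values of $T$ improve on $T=0$ by at most $\varepsilon$.

The guarantee assumes that $U$ is evaluated exactly. In practice $U(T)$ can be estimated by sampling, with one winner determination per sample. Nothing has to be stored or evaluated while the auction runs.

## 5. CONCLUDING REMARKS

For driftless Brownian bids and a linear cost, the optimal closing strategy is worth less than a tenfold increase in bidding, however complicated the auction. We have not determined the best factor for $d\ge2$. It lies between $1/(4\kappa)$ and $1/\kappa$.

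We have also not treated discounted rewards. Proposition 4 rules out a theorem for all drifts or all step distributions, but leaves open which restricted classes admit one.

## APPENDIX A. BACKGROUND RESULTS

**THEOREM 6.** (Dynamic programming) [Shiryaev 1978, Ch. 3; see also Ke et al. 2020, Sec. 2]. *For Lipschitz $f$, the process $V(x+B_t)-rt$ is a supermartingale, and is a martingale until $x+B$ leaves $\Omega$. Consequently, in the sense of distributions, $\Delta V\le2r$ on $\mathbb R^d$ and $\Delta V=2r$ on $\Omega$.*

**THEOREM 7.** (Gaussian isoperimetry) [Borell 1975; Sudakov and Tsirelson 1978]. *If $K$ is closed and $P(G\notin K)\le Q(z)$, then $P(\operatorname{dist}(G,K)>u)\le Q(z+u)$ for all $u\ge0$.*

We also use Lévy's inequality for a closed convex set $K$:
$$P(B_t\notin K\text{ for some }t\le T)\le2P(B_T\notin K).\tag{2}$$
It follows by reflection at the first exit along a dyadic grid. If $x\notin K$, then at least one of $x\pm y$ is outside $K$.

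## APPENDIX B. PROOF OF THEOREM 2

Every convex $f$ is an increasing limit of maxima of finitely many affine functions. By monotone convergence we may assume that $f$ is Lipschitz. By translation it suffices to treat $x=0$. If $0\in\Gamma$, take $T=0$. So assume $0\in\Omega$.

*Part (1).* Put $\varphi(s)=EV(sG)-V(0)$. Gaussian integration by parts, convexity and Theorem 6 give
$$\varphi'(s)=s\,E\Delta V(sG)\ge2rs\,P(sG\in\Omega).\tag{3}$$
Let $q=Q(z_*)<1$. Since $\Omega$ is a neighborhood of $0$, (3) shows that $\varphi(s)-rqs^2$ is positive for small $s>0$. It tends to $-\infty$ as $s\to\infty$, because $V$ is Lipschitz. Choose $s>0$ maximizing it. Then
$$\varphi(s)>rqs^2,\qquad \varphi'(s)=2rqs.$$

By (3), $P(sG\notin\Gamma)\le Q(z_*)$. Theorem 7, applied to $\Gamma/s$, yields
$$E\operatorname{dist}(sG,\Gamma)^2\le s^2\,E[((N-z_*)^+)^2].$$
Integration by parts gives the identity $E[((N-z)^+)^2]=Q(z)-zL(z)$. Hence, by Proposition 1,
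$$Ef(sG)\ge EV(sG)-rs^2(q-\kappa)>V(0)+r\kappa s^2.$$
With $T=\kappa s^2$, this says $Ef(B_{T/\kappa})-rT>V(0)$.

*Part (2).* Divide $f$ by $r$, so that $r=1$. Subtracting an affine function from $f$ subtracts it from both $V$ and $D_C$. We may thus assume $V(0)=V'(0)=0$.

Let $(-a,b)$ be the component of $\Omega$ containing $0$. On it $V(x)=x^2$, so it is bounded because $V$ is Lipschitz. By symmetry assume $b\ge a$, and put $h=(b-a)/2$. Applying (1) at the two endpoints,
$$f(x)\ge\max(-2ax-a^2,\;2bx-b^2)=-2ax-a^2+4(a+h)(x-h)^+.$$
With $z=h/s$ and $\alpha=a/s$, this gives
$$s^{-2}Ef(sG)\ge4zL(z)+\alpha\,(4L(z)-\alpha).\tag{4}$$

Take the least $s>0$ for which $z\le z_*$ and $\alpha\le2L(z)$. One of these two constraints is an equality.

- If $z=z_*$, the right side of (4) is at least $4\kappa$.
- If $\alpha=2L(z)$, it equals $4L(z)(z+L(z))=4L(z)L(-z)$. The function $L$ is log-concave, being a tail integral of the log-concave function $Q$. So $L(z)L(-z)$ is nonincreasing for $z\ge0$, and the right side is at least $4L(z_*)L(-z_*)\ge4\kappa$.

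In both cases $T=4\kappa s^2$ gives $Ef(B_{T/(4\kappa)})-T\ge0=V(0)$.

For sharpness, let $C<1/(4\kappa)$ and choose $h\in[C\kappa,1/4)$. Take $r=1$ and $f(x)=(x-h)^+$, which is a single item with reserve $0$ and opening bid $-h$. Guo's rule stops on leaving $(h-\frac14,h+\frac14)$ and earns $(\frac14-h)^2>0$. On the other hand, for $s^2=CT>0$,
$$Ef(sG)=sL(h/s)\le\kappa s^2/h\le T.$$
Thus $D_C(0)=0<V(0)$. □

## APPENDIX C. PROOF OF THEOREM 5

Conditioning on $\tau$ shows that (2) implies (3), and (3) plainly implies (4). We prove that (1) implies (2) and that (4) implies (1).

Put $\Lambda=\sqrt\xi$ and, for $j\ge0$,
$$\lambda_j=\inf\{\lambda:P(\Lambda>\lambda)\le e^{-2^j}\}>0.$$
Then $P(\Lambda>\lambda_j)\le e^{-2^j}\le P(\Lambda\ge\lambda_j)$. Also
$$\sum_j\frac1{\lambda_j}=\int_0^\infty\#\{j:\lambda_j\le\lambda\}\,\frac{d\lambda}{\lambda^2}.$$
The count in the integrand is within $1$ of $\log_2(1+\log(1/P(\Lambda>\lambda)))$, or both are infinite. So (1) is equivalent to $\sum_j1/\lambda_j<\infty$. This condition is unchanged when $\xi$ is multiplied by a constant.

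### C.1 Sufficiency

We split time into geometric blocks, a standard device for stopped sums. Rescale $\Lambda$ so that $\lambda_0=1$, and put
$$H=\sum_{j\ge0}(\lambda_j^{-1}+2^{-j/4}),\qquad\theta_j=\frac{\lambda_j^{-1}+2^{-j/4}}H,\qquad Y=4H\Lambda\sqrt\tau\,G.$$
We claim that, for every closed convex $K$ with $0$ in its interior,
$$P(B_\tau\notin K)\le20\,P(Y\notin K).\tag{5}$$

The claim implies (2). Both $B_\tau$ and $Y$ have mean zero, so after subtracting an affine function we may assume $f\ge0=f(0)$. Integrating (5) over the sets $K=\{f\le y\}$, $y>0$, gives
$$Ef(B_\tau)\le20\,Ef(Y)\le Ef(20Y).$$

To prove (5), assume $K\ne\mathbb R^d$ and write $q(s)=P(sG\notin K)=Q(a(s))$. The function $q$ is positive, continuous and nondecreasing. It tends to $0$ at $0$, and its limit at infinity is at least $1/2$. By Brownian scaling we may assume $a(1)=1$.

If $a(s)>0$, then $K/s$ contains the ball of radius $a(s)$ about $0$. Otherwise a separating half-space would make $q(s)$ larger. For $\lambda\ge1$, the set $\lambda K/s$ therefore contains the $(\lambda-1)a(s)$-neighborhood of $K/s$. Theorem 7 gives $a(s/\lambda)\ge\lambda a(s)$. Since $Q(2a)\le e^{-3a^2/2}Q(a)$ for $a\ge0$, we obtain
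$$q(s)\le q(2s)\exp\Bigl(-\frac3{8s^2}\Bigr),\qquad0<s\le\tfrac12.\tag{6}$$

Put $t_j=4^{-j}/(4H^2)$ and $s_j=\sqrt{t_j}/\theta_j$. Then $s_j\le\frac12\,2^{-3j/4}$. On $\{\tau\le t_0\}$,
$$B_\tau=\sum_{j\ge0}(B_{\tau\wedge t_j}-B_{\tau\wedge t_{j+1}}).$$
If the $j$th term lies in $\theta_jK$ for every $j$, then $B_\tau\in K$, since $\sum\theta_j=1$. The $j$th term vanishes unless $\tau>t_{j+1}$, an event independent of later increments. Hence, by Lévy's inequality,
$$P(B_\tau\notin K)\le P(\tau>t_0)+2\sum_{j\ge0}P(\tau>t_{j+1})\,q(s_j).\tag{7}$$

Let $p=P(Y\notin K)=Eq(4H\Lambda\sqrt\tau)$. If $\tau>t_{j+1}$ and $\Lambda\ge\lambda_j$, then $4H\Lambda\sqrt\tau\ge2s_j$. If $\tau>t_0$ and $\Lambda\ge1$, then $4H\Lambda\sqrt\tau\ge1$. Thus
$$p\ge e^{-2^j}P(\tau>t_{j+1})\,q(2s_j),\qquad p\ge e^{-1}Q(1)\,P(\tau>t_0).$$
Substituting these bounds and (6) into (7),
$$P(B_\tau\notin K)\le p\Bigl[\frac e{Q(1)}+2\sum_{j\ge0}\exp\bigl(2^j-\tfrac32\,2^{3j/2}\bigr)\Bigr]\le p\,(17.2+1.5).$$
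This proves (5).

### C.2 Necessity

Suppose $\sum1/\lambda_j=\infty$. Any proposed constant $C$ can be absorbed into $\xi$. Put
$$c(t)=E(\Lambda\sqrt t\,N-1)^+.$$
This cost is nondecreasing, and $D_{c,\xi}=1$ for $f(x)=\max(x,1)$. It suffices to find a bounded $\tau$ with $E(B_\tau-1)^+>Ec(\tau)$.

Let $u_j=64^{-j}$ and $I_j=-\log c(u_j)$. Since $(y-1)^+\le y^2/4$,
$$c(u_j)\le u_jE\xi/4.\tag{8}$$
So $I_j$ increases to infinity. We first show that
$$\sum_j\sqrt{u_jI_j}=\infty,\tag{9}$$
the sum being over large $j$.

Put $\mu_j=\max(1,\lambda_{6j})$ and $\rho_j=\mu_j\sqrt{u_j}$. Monotonicity gives $\sum1/\mu_j=\infty$, and $P(\Lambda>\mu_j)\le e^{-1/u_j}$. Splitting according to whether $\Lambda\le\mu_j$, and using Cauchy–Schwarz,
$$c(u_j)\le\frac{\rho_j}{\sqrt{2\pi}}\,e^{-1/(2\rho_j^2)}+\sqrt{u_jE\xi}\;e^{-1/(2u_j)}.$$
For large $j$ with $\rho_j\le1$, this gives $I_j\ge1/(2\rho_j^2)$. For large $j$ with $\rho_j>1$, the same bound holds because $I_j\ge1$. Thus $u_jI_j\ge1/(2\mu_j^2)$, proving (9).

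Fix a large integer $j_0$. Define $x_j\ge0$ for $j\ge j_0$ by $\sum_{i=j_0}^jx_i^2=I_j/2$. Then
$$\sum_{j\ge j_0}\sqrt{u_jI_j/2}\le\sum_{j\ge j_0}\sqrt{u_j}\sum_{i=j_0}^jx_i=\frac87\sum_{i\ge j_0}\sqrt{u_i}\,x_i.$$
By (9), there is $j_1$ with $\sum_{j=j_0}^{j_1}x_j\sqrt{u_j-u_{j+1}}\ge2$.

Run stages $j_1,j_1-1,\dots,j_0$ in that order. Stage $j_1$ occupies $[0,u_{j_1}]$, and every other stage $j$ occupies $[u_{j+1},u_j]$. Stage $j$ is passed if the increment of $B$ over it is at least $x_j$ times the square root of its length. These events are independent, with probabilities
$$\pi_j=Q(x_j)\ge e^{-x_j^2}/4.$$
The last bound follows from $(x+v)^2/2\le x^2+v^2$ in the integral for $Q$.

Let $\tau$ be the end of the first failed stage, or $u_{j_0}$ if none fails. Put $\Pi=\prod_{j=j_0}^{j_1}\pi_j$. If all stages are passed, then $B_\tau\ge2$. So $E(B_\tau-1)^+\ge\Pi$. On the other hand, $P(\tau=u_j)\le\prod_{i=j+1}^{j_1}\pi_i$. By (8),
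$$\frac{Ec(\tau)}\Pi\le\sum_{j=j_0}^{j_1}4^{j-j_0+1}e^{I_j/2}c(u_j)=\sum_{j=j_0}^{j_1}4^{j-j_0+1}\sqrt{c(u_j)}\le4\cdot8^{-j_0}\sqrt{E\xi}.$$
This is less than $1$ when $j_0$ is large. □

## APPENDIX D. PROOF OF PROPOSITION 4

*Part (1).* Take reserve $0$ and streams $M^i_t=W^i_{4^{-i}t}-4^{-i}t/2$ for $i\le n$, where the $W^i$ are independent Brownian motions. The inequality $(x-a)^+\le27x^4/(256a^3)$ for $a>0$ gives
$$E(W_u-u/2)^+\le\min(\sqrt u,\,3/u).$$
Summing over $u=4^{-i}t$ shows that the expected reward at any fixed time is at most $6$. Hence $D_C\le6$ for every $C$.

Each stream reaches $\log n$ with probability $1/n$. For a large $T_0$, some stream does so before $T_0$ with probability at least $0.6$. Stopping then, or at $T_0$ otherwise, earns at least $0.6\log n-rT_0$. This exceeds $6$ for large $n$ and small $r$.

*Part (2).* Let $J=14C$, and put $n_j=J^j$ and $p_j=1/(Jn_j)$ for $1\le j\le J$. Use $J+1$ blocks of $\nu$ coordinates each, with $\nu$ large. A step chooses block $j\ge1$ with probability $p_j$, and block $0$ otherwise. It then adds a random sign to a uniformly chosen coordinate of that block.

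Let $a_j(x)$ be the sum of the $n_j$ largest absolute coordinates in block $0$. Let $b_j(x)$ be the largest absolute coordinate in block $j$. The reward
$$f(x)=\max_j\,2n_j\bigl(a_j(x)+b_j(x)-n_j\bigr)^+$$
is convex, and $f(x)\le K|x|$ with $K$ independent of $\nu$.

Suppose no coordinate is chosen twice. Then the $j$th term is $2n_j$ if block $j$ has been chosen and block $0$ has been chosen at least $n_j$ times, and it is zero otherwise. After $t$ steps, such outcomes contribute at most
$$\sum_{j:\,n_j\le t}2n_j\min(1,tp_j)\le2t/J+4t/J$$
to $Ef(S_t)$, where $S$ is the walk. For $t\le(KJ)^2$, repeated coordinates contribute at most $Kt^3/\nu\le t/J$ once $\nu$ is large. For larger $t$, we have $Ef(S_t)\le K\sqrt t\le t/J$. Thus $Ef(S_t)\le7t/J$ for all $t$, and $D_C=0$ when $r=1/2$.

The online seller takes one step and stops, unless that step chose a block $j\ge1$. In that case the seller continues until block $0$ has been chosen $n_j$ times. Then $E\tau\le1+\sum_j2n_jp_j=3$, while $Ef(S_\tau)\ge2-o(1)$ as $\nu\to\infty$. Hence $V>0$ for large $\nu$. □
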